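\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Comm}{\mathrm{Comm}}
\newcommand{\ANTHEM}{\textsc{Anthem}}
\newcommand{\CHORD}{\textsc{Chord}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Regret and Communication in Distributed Kernel Bandits using Anchored Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that maximize a common function in a reproducing kernel Hilbert space over $T$ time steps and exchange messages through a server. The best known algorithm attains the centralized regret up to logarithmic factors by exchanging $\tilde\cO(\gamma_{NT})$ numbers per agent. For Mat\'ern kernels the information gain $\gamma_{NT}$ is polynomial in $NT$. We show that, for every Mat\'ern kernel, a \emph{constant} number of $\cO(\log NT)$-bit messages per agent suffices for regret $\cO((NT)^{(\nu+d)/(2\nu+d)}+N)$. Both the regret and the number of messages are optimal up to constant factors. The regret bound is new even for one agent, where it closes the $\sqrt{\log T}$ gap that remained for smoothness $\nu\ge2$. For general kernels we retain near-optimal regret with $\cO((1+\gamma_{NT}/N)\log\log T)$ numbers per agent. Neither algorithm needs shared randomness or an assumption on the level sets of the function.
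\end{abstract}

\section{Introduction}

\subsection{Distributed Kernel Bandits}

In a distributed kernel bandit, $N$ agents face the same unknown function $f:\cX\to\R$, which has bounded norm in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$. At each time $t\le T$, agent $a$ queries a point $x_t^{(a)}$ and sees a noisy value of $f$ there. With $x^*$ a maximizer of $f$, the agents try to minimize the regret
\begin{equation}\label{eq:regret}
\Reg=\sum_{a=1}^N\sum_{t=1}^T\bigl(f(x^*)-f(x_t^{(a)})\bigr).
\end{equation}
The benchmark is a single learner with $n:=NT$ queries. The question is how much the agents must communicate to match it.

The best answer known to us is the DUETS algorithm of Pavlovic, Salgia and Zhao~\cite{PSZ}. Its regret is $\tilde\cO(\sqrt{n\gamma_n}\log(T/\delta))$ with probability $1-\delta$, and it exchanges $\tilde\cO(\gamma_n)$ real numbers per agent. Here $\gamma_n$ is the maximal information gain, and $\tilde\cO$ hides polylogarithmic factors. The analysis uses coins shared with the server and a bi-Lipschitz condition on the level sets of $f$, and it covers $N\le\max\{T,\gamma_n\}$.

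For the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$, one has $\gamma_n=\Theta(n^{d/(2\nu+d)})$~\cite{JAT}. The communication bound of DUETS is then polynomial in the horizon, and its regret bound exceeds the lower bound by logarithmic factors. We show that both losses can be avoided at once.

\subsection{Main Results}

Let $\zeta=(\nu+d)/(2\nu+d)$. Our main algorithm, \ANTHEM{} (ANchored THreshold EliMination), has expected regret $\cO(n^\zeta+N)$ and exchanges $\cO(1)$ numbers per agent, for all $\nu>0$, $N$ and $T$. We prove matching lower bounds for both quantities. A second and simpler algorithm, \CHORD{} (CHunks Of a Repeated Design), applies to general kernels. Up to logarithms, it divides the communication bound of DUETS by $\min\{N,\gamma_n\}$.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Kernel & Result & Regret & Numbers per agent\\
\midrule
Mat\'ern & DUETS~\cite{PSZ} & $\tilde\cO(n^\zeta)$ & $\tilde\cO(n^{d/(2\nu+d)})$\\
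 & Centralized, $\nu<2$~\cite{MS} & $\cO(n^\zeta)$ & unrestricted\\
 & Centralized, $\nu\ge2$~\cite{MS} & $\cO(n^\zeta\sqrt{\log n})$ & unrestricted\\
 & Theorems~\ref{thm:main} and~\ref{thm:lower} & $\Theta(n^\zeta+N)$ & $\Theta(1)$\\
\midrule
General & DUETS~\cite{PSZ} & $\tilde\cO(\sqrt{n\gamma_n})$ & $\tilde\cO(\gamma_n)$\\
 & Theorem~\ref{thm:general} & $\cO(\sqrt{n\gamma_n\log n}+N)$ & $\cO((1+\gamma_n/N)\log\log T)$\\
\bottomrule
\end{tabular}
\end{center}

The additive $N$ pays for the first time step. It is absorbed by the leading term in the range of $N$ covered in~\cite{PSZ}.

\ANTHEM{} never communicates an estimate of the whole function. Its first ingredient is a \emph{sweep}, which searches one region for a point that beats a given threshold. A sweep descends a dyadic tree with local polynomial fits, and then climbs the same tree with a knockout tournament. Its success depends only on the estimates along one path of the tree. No union bound over the domain is needed, and this removes the logarithm from the regret.

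The second ingredient is an \emph{anchor}. Elimination methods normally tell every agent about a better point each time the accuracy improves, so the number of messages grows with the horizon. \ANTHEM{} instead solves a small random set of regions to full accuracy at an early stage. Only a polynomially small fraction of the regions can beat the resulting point. The agents then test this fixed point at finer and finer scales, and nothing is announced while it passes. The first failed test narrows the search to those few regions, which can be solved in a single further epoch.

Our results concern orders of growth. The constants in \ANTHEM{} are large, and we make no empirical claims. For general kernels, we do not know whether the term $\gamma_n/N$ is necessary.

\subsection{Related Work}

The closest work is~\cite{PSZ}, discussed above. It improved on Li et al.~\cite{LWWW}, who treat the more general contextual problem with regret $\tilde\cO(\gamma_n\sqrt n)$ and communication $\cO(N\gamma_n^3)$.

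For a single learner, regret $\tilde\cO(\sqrt{n\gamma_n})$ is attained by domain shrinking~\cite{SVZ}, experimental design~\cite{CKJ} and batched elimination~\cite{LS,MCS}. The Mat\'ern lower bound $\Omega(n^\zeta)$ is due to Scarlett et al.~\cite{SBC}, and Cai and Scarlett~\cite{CS} added the dependence on the failure probability. Ma and Scarlett~\cite{MS} recently obtained the exact order for $\nu<2$ by running MOSS~\cite{AB} on a grid. They leave a gap of $\sqrt{\log n}$ for $\nu\ge2$, which Theorem~\ref{thm:main} closes. Local polynomials were used for Mat\'ern and H\"older bandits in~\cite{SJ,LWS}, with logarithmic losses.\footnote{Our proof uses only boundedness, Assumption~\ref{as:grid} and the conclusion of Lemma~\ref{lem:poly}, so it also applies to H\"older balls. Paquier et al.~\cite{PTPK} state a minimax rate with an extra logarithmic factor for a cumulative regret over H\"older classes of every order. We have not reconciled their setting with ours. For the regret~\eqref{eq:regret} and orders at most one, MOSS on a grid is already known to avoid such a factor; see, e.g.,~\cite{Had}.}

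For finitely many arms, Wang et al.~\cite{WHCW} divide the arms among the agents and broadcast a threshold, at a cost per agent that is logarithmic in the numbers of arms and agents. Yang et al.~\cite{Yang} also obtain a cost independent of the horizon for finitely many arms. Bit-level costs for linear bandits are studied in~\cite{SZ}. From~\cite{WHCW} we also take the idea of splitting a design among the agents, and the reduction behind our communication lower bound, which is applied to the squared exponential kernel in~\cite{LWWW}.

Several other tools are borrowed. Barycentric spanners are from~\cite{AK}. Tournaments with growing sample sizes go back to~\cite{FRPU,EMM}, and confidence levels that relax as the accuracy improves go back to~\cite{AB,AO}. The anchor is a bandit analogue of the sampled pivot in selection algorithms~\cite{FR}. \CHORD{} combines the maximum-variance batches of~\cite{LS} with repeated queries at few distinct points, as in~\cite{CCLVR,LZJ}.

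\section{Problem Formulation}\label{sec:problem}

The domain $\cX\subseteq[0,1]^d$ is compact and nonempty. The kernel is continuous, with $k(x,x)\le1$, and $\cH_k$ is its RKHS. A query at $x$ returns $f(x)$ plus noise. We keep the first three assumptions of~\cite{PSZ} and drop the fourth, which concerns level sets.

\begin{assumption}\label{as:norm}
$\|f\|_{\cH_k}\le B$ for a known $B>0$. In particular, $|f|\le B$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise terms are independent over agents and times, centered, and $R$-sub-Gaussian for a known $R>0$.
\end{assumption}

\begin{assumption}\label{as:grid}
There is a known finite set $\cU\subseteq\cX$, of size polynomial in $n$, such that $f^\circ:=\max_{\cU}f\ge f(x^*)-B/n$.
\end{assumption}

All queries of our algorithms lie in $\cU$. Between consecutive time steps, the agents may send messages to the server, and the server may then reply. A message consists of one or more numbers. The communication cost is
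\[
\Comm=\frac1N\sum_{a=1}^N\bigl(\text{numbers sent by agent $a$}+\text{numbers addressed to agent $a$}\bigr).
\]
A broadcast intended for everyone is charged to all $N$ agents. For DUETS this gives the cost $\tilde\cO(\gamma_n)$ reported in~\cite{PSZ}. Unlike DUETS, our algorithms may also address a single agent. For a channel on which every agent must listen to everything, we report separately the total amount that the server transmits.

We do not hide information in long real numbers. Every number we send is an element of $\cU$, an integer of size polynomial in $n$, or a reward average rounded to a multiple of $1/n$. With probability $1-\delta$ all rewards are at most $B+R\sqrt{2\log(2n/\delta)}$ in absolute value, and then each number takes $\cO(\log(2n/\delta))$ bits.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the kernel, $d$, $B$ and $R$. We write $\|X\|_b=(\E|X|^b)^{1/b}$.

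\subsection{GP Models}

Fix $\lambda>0$. For a list of points $Z=(z_1,\dots,z_g)$, with repetitions allowed, let $K_Z=[k(z_s,z_{s'})]_{s,s'}$ and $k_Z(x)=[k(z_s,x)]_s$. The maximal information gain~\cite{SKKS} is $\gamma_n=\sup_{|Z|=n}\frac12\log\det(I+K_Z/\lambda)$, which is nondecreasing in $n$. Suppose that each point of $Z$ is queried $m$ times, and let $\bar y$ be the vector of averages. The posterior mean and variance of the Gaussian process (GP) model are
\begin{equation}\label{eq:gp}
\mu(x)=\alpha(x)^\top\bar y,\qquad
\sigma_Z^2(x)=k(x,x)-\alpha(x)^\top k_Z(x),\qquad
\alpha(x)=\Bigl(K_Z+\frac\lambda mI\Bigr)^{-1}k_Z(x).
\end{equation}
Expanding the square below gives the identity (see~\cite{VBJBS})
\begin{equation}\label{eq:var}
\sigma_Z^2(x)=\Bigl\|k(x,\cdot)-\sum_s\alpha_s(x)k(z_s,\cdot)\Bigr\|_{\cH_k}^2+\frac\lambda m\|\alpha(x)\|_2^2 .
\end{equation}

\subsection{Local polynomial approximation}\label{sec:poly}

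The \emph{cubes of level $i$} are the $2^{di}$ dyadic cubes of side $2^{-i}$ that partition $[0,1]^d$. Each has $2^d$ children at level $i+1$. Set
\[
\epsilon_i=2^{-\nu i},\qquad n_i=2^{di}\epsilon_i^{-2}=2^{(2\nu+d)i}.
\]
The following standard fact is proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. There is a constant $L$ such that, whenever $\|f\|_{\cH_k}\le B$ and $S$ is a cube of level $i$, some polynomial $\pi$ of degree at most $\lfloor\nu\rfloor$ satisfies $|f-\pi|\le L\epsilon_i$ on $S\cap\cX$. Moreover, Assumption~\ref{as:grid} holds.
\end{lemma}

Let $\phi(x)\in\R^p$ list the monomials of degree at most $\lfloor\nu\rfloor$. Every nonempty $A\subseteq S\cap\cU$ has a \emph{spanner}~\cite{AK}. This is a set of at most $p$ points $x_s\in A$, with linearly independent $\phi(x_s)$, such that
\[
A\subseteq V_S:=\Bigl\{x\in S\cap\cU:\ \phi(x)=\sum_s\theta_s(x)\phi(x_s)\text{ with all }|\theta_s(x)|\le1\Bigr\}.
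\]
To find one, choose from $\phi(A)$ a basis of its span of maximal volume and apply Cramer's rule. Given estimates $\bar y_s$ of $f(x_s)$, define $\hat f_S(x)=\sum_s\theta_s(x)\bar y_s$ on $V_S$. Since $\pi(x)=\sum_s\theta_s(x)\pi(x_s)$, Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:fit}
\max_{V_S}|\hat f_S-f|\le(p+1)L\epsilon_i+p\max_s|\bar y_s-f(x_s)|.
\end{equation}
Given $S$, the set $V_S$ and the function $\hat f_S$ are determined by at most $2p$ numbers.

\section{The \ANTHEM{} and \CHORD{} Algorithms}\label{sec:alg}

Both algorithms use the following \emph{dispatch} step, in which $M$ agents query each of $g$ points $m$ times. The server lists the $gm$ queries point by point and cuts the list into $M$ consecutive chunks of length at most $\lceil gm/M\rceil$. Each agent is told the points and counts in its chunk, and returns one average per point. There are fewer than $g+M$ agent--point pairs. Hence
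\begin{equation}\label{eq:dispatch}
\text{a dispatch takes $\lceil gm/M\rceil$ steps and exchanges $\cO(g+M)$ numbers in total.}
\end{equation}
The agents round their averages to the nearest multiple of $1/n$. The server forms the weighted average for each point and rounds it again. Thus every \emph{average} $\bar y$ below is within $1/n$ of the exact sample mean.

\subsection{Sweeping a region}

Fix a level $\ell$, chosen in Section~\ref{sec:anthem}. The $P=2^{d\ell}$ cubes of level $\ell$ are called \emph{regions}. Set
\[
c_0=1+R\sqrt{2(\nu+1)},\qquad c_1=(p+1)L+pc_0,\qquad \kappa=2c_1+6c_0 .
\]
Algorithm~\ref{alg:sweep} takes a region $Q$, a depth $j\ge\ell$, a confidence parameter $u\ge1$ and a threshold $v$. It returns a point $z_Q$ and a score $w_Q$, which is intended as a lower bound on $f(z_Q)$. Each iteration of either loop is a \emph{round}, and each round uses fresh queries.

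\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(Q,j,u,v)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $A_Q\leftarrow Q\cap\cU$; all other active sets $A_S$ are initially empty
\FOR{$i=\ell,\dots,j$, with $r=j-i$ (descent)}
\STATE For each cube $S\subseteq Q$ of level $i$ with $A_S\ne\emptyset$, query every point of a spanner of $A_S$ exactly $m_i=\lceil\epsilon_i^{-2}(u+r)\rceil$ times and form $\hat f_S$
\STATE If $i<j$, give each child $S'$ of such an $S$ the set $A_{S'}=\{x\in V_S\cap S':\hat f_S(x)\ge v-c_1\epsilon_i\}$
\STATE If $i=j$, let the \emph{champion} of such an $S$ be a maximizer of $\hat f_S$ over $A_S$
\ENDFOR
\FOR{$i=j,j-1,\dots,\ell$, with $r=j-i$ (ascent)}
\STATE Query each champion of level $i$ exactly $m_i'=\lceil\epsilon_j^{-2}(u+r)(r+1)^4\rceil$ times
\STATE If $i>\ell$, each cube of level $i-1$ takes as its champion the one with the largest average among the champions of its children, if there are any
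\ENDFOR
\STATE Return the champion $z_Q$ of $Q$ and $w_Q=\bar y-c_0\epsilon_j$, where $\bar y$ is its last average; if $Q$ has no champion, return $w_Q=-\infty$
\end{algorithmic}
\end{algorithm}

One agent can run a sweep alone, without messages. A \emph{team} of $M$ agents runs it as follows. Let $i_0$ be the largest level in $[\ell,j]$ with $2^{d(i_0-\ell)}\le M$. The server runs each round of level $i\le i_0$ by a dispatch to $\lceil M/(r+1)^2\rceil$ team members. If $i_0<j$, then each active cube of level $i_0$ is handed to a different member, together with its spanner and averages. That member performs all deeper rounds inside the cube alone, and returns the champion of the cube.

Each round is allotted the time it would need if every cube were active with $p$ spanner points and had a champion. The timetable is therefore known in advance. A score is transmitted as the pair $(\bar y,j)$.

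\subsection{\ANTHEM}\label{sec:anthem}

Given $\delta\in[1/n,1]$, let $b=\log(3/\delta)$, and let $q$ be the least integer with $bn_q\ge n$. This is the finest depth we use. We assume that $n$ exceeds a sufficiently large constant $n_0$. For smaller $n$, the agents query arbitrary points and send nothing. We may thus assume
\begin{equation}\label{eq:large}
q\ge64,\qquad 1\le b\le q^2,\qquad n\le bn_q\le Cn,\qquad \epsilon_q/(q+1)^2\ge1/n .
\end{equation}
The work is divided in one of two ways.
\begin{itemize}
\item \emph{Solo mode}, used if $N\le2^{d\lfloor q/4\rfloor/8}$. Take $\ell=\lfloor q/4\rfloor$, so that $N\le P^{1/8}$. Each agent owns at most $\lceil P/N\rceil$ regions and sweeps them alone, one after another.
\item \emph{Team mode}, used otherwise. Take $\ell=\lfloor q/64\rfloor$. Since $16\lfloor q/64\rfloor\le\lfloor q/4\rfloor$, we have $P^2\le N$. Regions are swept in parallel by disjoint teams.
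\end{itemize}
Let $P'=\lceil P^{3/4}\rceil$. Let $H$ be the least positive integer with $\nu2^{-H}\le d/1024$, which is a constant. The warm-up depths are $j_0=\ell$ and $j_h=\lceil(1-2^{-h})q\rceil$ for $1\le h\le H$.

All agents know an \emph{incumbent} $(z,v)$. Every sweep uses the current $v$ as its threshold, and an agent with nothing else to do queries $z$. To \emph{update} the incumbent, the server finds the pair $(z_Q,w_Q)$ with the largest score in the epoch just completed. It adopts this pair if $w_Q>v$, and broadcasts the incumbent. In solo mode, each agent sends only its best pair for this purpose. Algorithm~\ref{alg:anthem} lists the epochs, with the team sizes $M$ for team mode.

\begin{algorithm}[ht]
\caption{\ANTHEM}\label{alg:anthem}
\begin{algorithmic}[1]
\STATE Start with a fixed $z\in\cU$ and $v=-B$; stop whenever time $T$ is reached
\FOR{$h=0,\dots,H$}
\STATE \textbf{Warm-up.} Sweep all regions to depth $j_h$, with $u=q^2$ and $M=\lfloor N/P\rfloor$; update
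\ENDFOR
\STATE \textbf{Anchor.} Select each region independently with probability $P^{-1/2}$. Sweep the selected regions to depth $q$, with $u=q^2$ and $M=\lfloor N/P'\rfloor$; update
\FOR{$j=j_H,\dots,q$}
\STATE \textbf{Watch.} Sweep all regions to depth $j$, with $u=b(q-j+1)$ and $M=\bigl\lceil\lfloor N/P\rfloor/(q-j+1)^2\bigr\rceil$; do not update
\IF{some score in this epoch exceeds $v+2\kappa\epsilon_j$}
\STATE Broadcast an \emph{alarm}, and select the regions with $w_Q>v+\kappa\epsilon_j$
\STATE \textbf{Finish.} Sweep these regions to depth $q$, with $u=q^2$ and $M=\lfloor N/P'\rfloor$; update; leave the loop
\ENDIF
\ENDFOR
\STATE All agents query $z$ until time $T$
\end{algorithmic}
\end{algorithm}

In team mode, the server makes the selections for the anchor and finish epochs, and keeps at most $P'$ selected regions. In solo mode, each agent makes the selection among its own regions and keeps at most $P'$ of them, and the epoch is allotted the time of $P'$ sweeps. Only private coins are used. During a watch epoch in solo mode, an agent sends one message if it has a score above $v+2\kappa\epsilon_j$, and is silent otherwise.

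\subsection{\CHORD}

For a general kernel, set
\[
g=\lfloor2\gamma_n\rfloor+1,\qquad m_1=\lceil N/g\rceil,\qquad \tau=n/(gm_1)\le T .
\]
If $\tau<2$, the agents query arbitrary points and send nothing. Otherwise let $s_j=\tau^{(2/3)^{j-1}}$, let $J$ be the first index with $s_J\le2$, and define
\[
m_j=m_1\lfloor\tau/s_j\rfloor,\qquad \beta=B\sqrt\lambda+1+R\sqrt{2\log(2J|\cU|/\delta)},\qquad \eta_j=\beta\sqrt{2/m_j}.
\]
This notation is local to \CHORD. Note that $N\le gm_j\le n$.

Only the server keeps the active set, which starts as $A_1=\cU$. In epoch $j\le J$ it picks $z_1,\dots,z_g\in A_j$ in turn. Each $z_s$ maximizes over $A_j$ the variance~\eqref{eq:gp} given $z_1,\dots,z_{s-1}$, with $m=m_j$. The server dispatches $m_j$ queries of each point to the $N$ agents, who use any spare step to query $z_1$. It then computes the mean $\mu_j$ in~\eqref{eq:gp} from this epoch's averages and sets
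\[
A_{j+1}=\Bigl\{x\in A_j:\ \mu_j(x)\ge\max_{A_j}\mu_j-2\eta_j\Bigr\}.
\]
After epoch $J$ it broadcasts one point of $A_{J+1}$, which the agents query from then on. The run stops whenever time $T$ is reached.

\section{Performance Analysis}

Our main theorem bounds the regret and communication cost of \ANTHEM.

\begin{theorem}\label{thm:main}
Let $k$ be a Mat\'ern kernel of any smoothness $\nu>0$, and let Assumptions~\ref{as:norm} and~\ref{as:noise} hold. For all $N,T\ge1$ and $\delta\in[1/(NT),1]$, \ANTHEM{} satisfies
\[
\Reg\le C\Bigl((NT)^{\frac{\nu+d}{2\nu+d}}\bigl(\log(3/\delta)\bigr)^{\frac{\nu}{2\nu+d}}+N\Bigr)
\]
with probability at least $1-\delta$, and the same bound holds for $\E[\Reg]$. On every run,
\[
\Comm\le C .
\]
If $N\le T^{d/(33(2\nu+d))}$, then the server uses only broadcasts and transmits at most $C$ numbers in total, and each agent sends at most $C$ numbers.
\end{theorem}

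For constant $\delta$ and $\cX=[0,1]^d$, the expected regret is $\cO(\sqrt{NT\gamma_{NT}}+N)$, with no logarithmic factor. The power of $\log(1/\delta)$ agrees with the single-learner lower bound in~\cite[Theorem~2]{CS}. The next theorem shows that the orders of the regret and of the communication cost cannot be improved. Its proof adapts the arguments of~\cite{SBC,CS,WHCW}.

\begin{theorem}\label{thm:lower}
Let $k$ be a Mat\'ern kernel on $[0,1]^d$, and let the noise be $\mathcal N(0,R^2)$. Suprema below are over $\|f\|_{\cH_k}\le B$. Every policy, even one with shared randomness, satisfies
\[
\sup_f\E[\Reg]\ge c\bigl((NT)^\zeta+N\bigr).
\]
If the policy has $\sup_f\E[\Comm]\le1/2$, then $\sup_f\E[\Reg]\ge cNT^\zeta$.
\end{theorem}

The rate $NT^\zeta$ is that of $N$ isolated agents. Thus half a number per agent brings no gain in order from collaboration, while a large enough constant brings the full gain. For general kernels we have the following.

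\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:norm}--\ref{as:grid} hold. For all $N,T\ge1$ and $\delta\in(0,1)$, \CHORD{} satisfies
\begin{align*}
\Reg&=\cO\Bigl(\sqrt{NT(1+\gamma_{NT})\log(2NT/\delta)}+N\Bigr)&&\text{with probability at least }1-\delta,\\
\Comm&=\cO\bigl((1+\gamma_{NT}/N)\log\log(16T)\bigr)&&\text{on every run.}
\end{align*}
If the server may only broadcast to all agents, it transmits $\cO((1+\gamma_{NT})\log\log(16T))$ numbers in total, and the average uplink cost still obeys the second bound.
\end{theorem}

We now outline the proofs. For a region $Q$, let $f_Q=\max_{Q\cap\cU}f$, with $\max\emptyset=-\infty$. A sweep of $Q$ to depth $j$ with threshold $v$ is called
\begin{itemize}
\item \emph{sound} if $w_Q=-\infty$ or $w_Q\le f(z_Q)$;
\item \emph{accurate} if $\max\{w_Q,v\}\ge f_Q-\kappa\epsilon_j$.
\end{itemize}
Its \emph{excess} is the sum of $(v-f(x))_+$ over its queries $x$. The next two lemmas contain everything we need about sweeps. Both assume~\eqref{eq:large}, $1\le\ell\le j\le q$ and $u\ge1$.

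\begin{lemma}\label{lem:sweep}
Conditionally on the history before a sweep starts, the following hold.
\begin{enumerate}
\item[(a)] It is sound except with probability at most $2\exp(-u(j-\ell+1)^4)$.
\item[(b)] It is accurate except with probability at most $Ce^{-(\nu+1)u}$.
\item[(c)] If $j\ge2\ell$, $u\ge b$ and $v\le B$, then its excess $X$ satisfies $\|X\|_b\le Cun_j\epsilon_j/P$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:resources}
A sweep run by one agent alone takes at most $Cun_j/P$ steps. A sweep run by a team of $M$ agents takes at most $Cun_j/(PM)+2(j-\ell+1)$ steps and exchanges at most $CM$ numbers.
\end{lemma}

Up to the discretization error, the regret of a query is at most the \emph{deficit} $D=f^\circ-v$ plus its contribution to the excess. The excesses form a geometric series by Lemma~\ref{lem:sweep}(c). The warm-up reduces $D$ to $C\epsilon_qP^{1/16}$, which makes the anchor and finish epochs affordable. The watch then detects the remaining deficit by the depth $j$ at which $\epsilon_j$ is of order $D$. It fails to do so with probability at most $(C\epsilon_q/D)^b$, which offsets the cost $nD$ of a failure. The communication bound follows because there are constantly many updates and the team sizes in the watch are summable.

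Theorem~\ref{thm:general} rests on the fact that $g$ design points suffice at every accuracy.

\begin{lemma}\label{lem:design}
In \CHORD, with probability at least $1-\delta$, we have $|\mu_j(x)-f(x)|\le\eta_j$ for all $j\le J$ and $x\in A_j$.
\end{lemma}

Complete proofs of the theorems and lemmas are in Appendix~\ref{app}.

\appendix
\section{Appendix}\label{app}

We first prove Theorem~\ref{thm:main} from Lemmas~\ref{lem:sweep} and~\ref{lem:resources}, then prove the lemmas, and finally treat the other two theorems. In the upper bounds, we let the epochs run to completion even if they pass time $T$. The regret still counts only the first $T$ steps.

\subsection{Proof of Theorem~\ref{thm:main}}

For $n\le n_0$ the regret is at most $2Bn_0$ and nothing is sent, so assume~\eqref{eq:large}. In both modes $q/64-1\le\ell\le q/4$ and $\ell\ge1$. Hence $P$ grows exponentially in $q$. Every epoch after warm-up epoch $0$ has depth $j\ge q/2\ge2\ell$, and there are at most $Cq$ epochs. The anchor and finish epochs each contain at most $2P^{7/8}$ sweeps in either mode. Put
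\[
\rho=n_q\epsilon_q=2^{(\nu+d)q},\qquad\text{so that}\qquad \rho\le b\rho\le Cn\epsilon_q .
\]

\paragraph{Step 1: Communication.}
There are at most $H+3$ updates and one alarm. In solo mode, each of these costs $\cO(1)$ numbers from each agent and one broadcast of $\cO(1)$ numbers, and nothing else is sent.

In team mode, the broadcasts are charged at most $CN$ in total. By Lemma~\ref{lem:resources}, the sweeps of each warm-up, anchor or finish epoch exchange at most $CN$ numbers. The watch exchanges at most
\[
C\sum_{j\le q}P\Bigl(\frac{N}{P(q-j+1)^2}+1\Bigr)\le C(N+Pq)\le CN,
\]
because $q\le CP$ and $P^2\le N$. Thus $\Comm\le C$ in both modes.

Finally, $2^{d\lfloor q/4\rfloor/8}\ge c(n/b)^{d/(32(2\nu+d))}\ge n^{d/(33(2\nu+d))}$ when $n_0$ is large, since $b\le\log(3n)$. The last condition of the theorem therefore implies solo mode.

\paragraph{Step 2: Lengths of the epochs.}
Let the \emph{size} of an epoch be $N$ times its duration. Lemma~\ref{lem:resources} gives the following bounds in both modes:
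\begin{equation}\label{eq:size}
\begin{array}{ll}
\text{warm-up epoch }0:&Cq^2n_\ell+CN,\\
\text{warm-up epoch }h\ge1:&Cq^2n_{j_h}+CNq,\\
\text{anchor or finish}:&Cq^2P^{-1/8}n_q+CNq,\\
\text{watch at depth }j:&Cb(q-j+1)^3n_j+CNq.
\end{array}
\end{equation}
In solo mode this uses $N\lceil P/N\rceil\le2P$ and $NP'\le2P^{7/8}$. In team mode it uses $\lfloor N/P\rfloor\ge N/(2P)$ and $\lfloor N/P'\rfloor\ge N/(2P')$.

We also record two consequences of the choice of depths. For $1\le h\le H$ we have $n_{j_h}\le Cn_q2^{-(2\nu+d)q2^{-h}}$ and $\epsilon_{j_{h-1}}\le\epsilon_q2^{2\nu q2^{-h}}$. For $h=1$, the latter just says $\epsilon_\ell\le1$. Since $H$ is a constant,
\begin{equation}\label{eq:warm}
q^2n_{j_h}\epsilon_{j_{h-1}}\le Cq^22^{-dq2^{-H}}\rho\le C\rho .
\end{equation}
By the definition of $H$ and the bound $\ell\ge q/64-1$,
\begin{equation}\label{eq:afterwarm}
\epsilon_{j_H}\le\epsilon_q2^{dq/1024}\le C\epsilon_qP^{1/16}.
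\end{equation}

\paragraph{Step 3: A good event.}
Order the regions by decreasing $f_Q$, breaking ties in a fixed way, and let $Q^\circ$ be the first. Thus $f_{Q^\circ}=f^\circ$. Let $\cG$ be the event that
\begin{enumerate}
\item[(i)] every sweep is sound;
\item[(ii)] every sweep in a warm-up, anchor or finish epoch is accurate;
\item[(iii)] the anchor selects at most $P'$ regions, including one of the first $P'$ in this order.
\end{enumerate}
The event $\cG$ does not require the watch sweeps to be accurate.

Every sweep has either $u=q^2$ or $j-\ell\ge q/4$, so $u(j-\ell+1)^4\ge q^2$. By Lemma~\ref{lem:sweep}(a,b), conditions (i) and (ii) fail with probability at most $CPqe^{-q^2}$. Condition (iii) fails with probability at most
\[
\binom P{P'}P^{-P'/2}+(1-P^{-1/2})^{P'}\le(eP^{-1/4})^{P'}+e^{-P^{1/4}}.
\]
Since $\log n\le Cq$, we obtain $\Pr(\cG^c)\le n^{-2}$ when $n_0$ is large.

On $\cG$ the incumbent always satisfies $-B\le v\le f(z)\le f^\circ$. So the deficit $D_t=f^\circ-v$ at time $t$ lies in $[0,2B]$, and it is nonincreasing. Any query $x$ at time $t$ satisfies
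\[
f(x^*)-f(x)\le B/n+D_t+(v-f(x))_+ ,
\]
and the last term vanishes for $x=z$. Writing $X_{\rm tot}$ for the total excess of all sweeps, we get
\begin{equation}\label{eq:decomp}
\Reg\le B+X_{\rm tot}+N\sum_{t\le T}D_t\qquad\text{on }\cG.
\end{equation}

\paragraph{Step 4: The excess.}
Warm-up epoch $0$ has no excess, because $v=-B$. For every later sweep, the condition $v\le B$ is determined before the sweep starts and holds on $\cG$. We may therefore apply Lemma~\ref{lem:sweep}(c) and Minkowski's inequality, conditionally on the selected regions where relevant:
\begin{equation}\label{eq:excess}
\|X_{\rm tot}\1_\cG\|_b\le C\sum_{h=1}^Hq^2n_{j_h}\epsilon_{j_h}+Cq^2P^{-1/8}\rho+C\sum_{j\le q}b(q-j+1)n_j\epsilon_j\le Cb\rho .
\end{equation}
The last step uses~\eqref{eq:warm} and $n_j\epsilon_j=\rho2^{-(\nu+d)(q-j)}$.

\paragraph{Step 5: The deficit in the warm-up, anchor and finish epochs.}
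Work on $\cG$. An epoch contributes to $N\sum_tD_t$ at most its size times the deficit at its start. Warm-up epoch $0$ contributes at most $C(q^2n_\ell+N)\le C(\rho+N)$, since $n_\ell\le\sqrt\rho$.

The sweep of $Q^\circ$ in warm-up epoch $h$ is accurate, so the deficit after that epoch is at most $\kappa\epsilon_{j_h}$. In particular, it is at most $C2^{-\nu q/64}$ after epoch $0$. Hence all the terms $CNq$ in~\eqref{eq:size}, including those of the watch, together contribute at most $CNq^22^{-\nu q/64}\le CN$. We omit these terms from now on.

By~\eqref{eq:warm}, the other warm-up epochs contribute at most $C\rho$. By~\eqref{eq:afterwarm}, the anchor and finish epochs contribute at most $Cq^2P^{-1/8}n_q\cdot\epsilon_qP^{1/16}\le C\rho$.

\paragraph{Step 6: The deficit in the watch and in the remaining time.}
Let $v$ be the threshold after the anchor epoch, and let $D=f^\circ-v$. The event $\cG_0=\{0\le D\le\kappa\epsilon_{j_H}\}$ is determined at that time and contains $\cG$. Condition on a history up to that time that lies in $\cG_0$. Define
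\[
j^*=\min\bigl(\{j\in[j_H,q]:D>3\kappa\epsilon_j\}\cup\{q\}\bigr).
\]
Then
\begin{equation}\label{eq:D}
D\le3\kappa\epsilon_{j^*-1}\le C\epsilon_{j^*}.
\end{equation}
This follows from minimality if $j^*>j_H$, and from $\cG_0$ otherwise.

Let $F$ be the event that some watch sweep of $Q^\circ$ of depth at most $j^*$ is executed and is not accurate. By Lemma~\ref{lem:sweep}(b), its conditional probability is at most
\[
C\sum_{j\le j^*}e^{-(\nu+1)b(q-j+1)}\le C2^{-\nu b(q-j^*)}=C(\epsilon_q/\epsilon_{j^*})^b .
\]
On $\cG\cap F$, we bound the contribution of all times after the anchor epoch by $nD$. By~\eqref{eq:D} and the last display, after averaging over the history,
\begin{equation}\label{eq:fail}
\|nD\1_{F\cap\cG_0}\|_b\le Cn\epsilon_q .
\end{equation}

Now consider $\cG\setminus F$. Suppose that $D>3\kappa\epsilon_{j^*}$ and that the watch reaches depth $j^*$. Accuracy then gives
\[
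\max\{w_{Q^\circ},v\}\ge f^\circ-\kappa\epsilon_{j^*}>v+2\kappa\epsilon_{j^*},
\]
so the alarm is raised. If instead $D\le3\kappa\epsilon_{j^*}$, then $j^*=q$. In both cases the watch ends by depth $j^*$. By~\eqref{eq:size} and~\eqref{eq:D}, it contributes at most
\[
C\epsilon_{j^*}\sum_{j\le j^*}b(q-j+1)^3n_j\le Cb\sum_{j\le q}(q-j+1)^3n_j\epsilon_j\le Cb\rho .
\]

It remains to bound the deficit in the last line of Algorithm~\ref{alg:anthem}. If no alarm is raised, the preceding argument shows that $D\le3\kappa\epsilon_q$. Suppose that the alarm is raised at depth $j\le j^*$. We check two facts.

\emph{The region $Q^\circ$ is selected.} The sweep that raised the alarm is sound, so $f^\circ>v+2\kappa\epsilon_j$. The sweep of $Q^\circ$ at depth $j$ is accurate, so $\max\{w_{Q^\circ},v\}>v+\kappa\epsilon_j$. Hence $w_{Q^\circ}>v+\kappa\epsilon_j$.

\emph{Fewer than $P'$ regions are selected.} By (iii), the anchor epoch swept a region $Q'$ that is among the first $P'$. By (ii), $v\ge f_{Q'}-\kappa\epsilon_q$. By soundness, any selected region $Q$ satisfies
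\[
f_Q\ge w_Q>v+\kappa\epsilon_j\ge f_{Q'},
\]
so it precedes $Q'$ in the order.

Consequently no selected region is discarded, and the finish epoch sweeps $Q^\circ$. By (ii), the deficit afterwards is at most $\kappa\epsilon_q$. With or without an alarm, the remaining time thus contributes at most $3\kappa n\epsilon_q$.

\paragraph{Step 7: Conclusion.}
Combining \eqref{eq:decomp}, \eqref{eq:excess}, \eqref{eq:fail} and the deterministic bounds in Steps 5 and 6 gives
\[
\|\Reg\,\1_\cG\|_b\le C(n\epsilon_q+N),\qquad\text{where}\quad \epsilon_q=n_q^{-\nu/(2\nu+d)}\le(b/n)^{\nu/(2\nu+d)}.
\]
By Markov's inequality, $\Reg\,\1_\cG$ exceeds $e$ times this bound with probability at most $e^{-b}=\delta/3$. Also $\Pr(\cG^c)\le n^{-2}\le\delta/2$. This proves the high-probability bound. Finally, $\E[\Reg]\le\|\Reg\,\1_\cG\|_b+2Bn\cdot n^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}

The points queried in a round are fixed before the round begins. So an average $\bar y$ of $m$ queries at $x$ satisfies $|\bar y-f(x)|\le|\xi|+1/n$, where $\xi$ is conditionally $R/\sqrt m$-sub-Gaussian. By the choice of $c_0$,
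\begin{equation}\label{eq:tail}
\Pr\bigl(|\bar y-f(x)|>c_0\eta\bigr)\le2e^{-(\nu+1)m\eta^2}\qquad\text{for all }\eta\ge1/n .
\end{equation}
By~\eqref{eq:large}, every value of $\eta$ used below is at least $1/n$. Throughout, $r=j-i$.

\paragraph{Part (a).} Apply~\eqref{eq:tail} to the last average, with $\eta=\epsilon_j$ and $m=m'_\ell\ge\epsilon_j^{-2}u(j-\ell+1)^4$.

\paragraph{Part (b).} If $f_Q\le v$, the sweep is accurate by definition. Otherwise, fix a maximizer $x^\circ$ of $f$ on $Q\cap\cU$, and let $S_i$ be the cube of level $i$ that contains it. Consider the following conditions for $\ell\le i\le j$.
\begin{itemize}
\item In the descent, the average at each spanner point of $S_i$ has error at most $c_0\epsilon_i$.
\item In the ascent, the averages at the champions of $S_i$ and of its siblings inside $Q$ have error at most $c_0\epsilon_j/(r+1)^2$.
\end{itemize}
These involve at most $p+2^d$ averages per level. By~\eqref{eq:tail}, they all hold except with probability at most
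\[
2(p+2^d)\sum_{r\ge0}e^{-(\nu+1)(u+r)}\le Ce^{-(\nu+1)u}.
\]

Assume that they hold. We have $x^\circ\in A_{S_\ell}$. If $x^\circ\in A_{S_i}$, then $x^\circ\in V_{S_i}$, and~\eqref{eq:fit} gives $|\hat f_{S_i}-f|\le c_1\epsilon_i$ on $V_{S_i}$. Hence $\hat f_{S_i}(x^\circ)\ge v-c_1\epsilon_i$, so $x^\circ\in A_{S_{i+1}}$ when $i<j$. By induction $x^\circ\in A_{S_j}$. The champion of $S_j$ therefore has value at least $f_Q-2c_1\epsilon_j$.

In passing from $S_i$ to $S_{i-1}$, the value of the champion falls by at most $2c_0\epsilon_j/(r+1)^2$. These losses sum to at most $4c_0\epsilon_j$. Finally, $w_Q\ge f(z_Q)-2c_0\epsilon_j$. Thus $w_Q\ge f_Q-(2c_1+6c_0)\epsilon_j=f_Q-\kappa\epsilon_j$.

\paragraph{Part (c).} Let $W=un_j/P=u2^{d(j-\ell)}\epsilon_j^{-2}$. We must show that $\|X\|_b\le CW\epsilon_j$. Since $u+r\le u(r+1)$,
\begin{equation}\label{eq:counts}
m_i\le2u(r+1)\epsilon_i^{-2},\qquad m_i'\le2u(r+1)^5\epsilon_j^{-2}.
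\end{equation}
Any $K$ variables that are $\sigma$-sub-Gaussian, independent or not, satisfy
\begin{equation}\label{eq:max}
\bigl\|\max_{s\le K}|\xi_s|\bigr\|_b\le K^{1/b'}\max_s\|\xi_s\|_{b'}\le C\sigma\sqrt{b+\log K},\qquad b'=b+\log K .
\end{equation}
For a cube $S$ of level $i$, let $e_S$ be the right side of~\eqref{eq:fit}, with $e_S=0$ if $S$ is inactive. We have $m_i\ge b\epsilon_i^{-2}$ and $1/n\le\epsilon_i$. So~\eqref{eq:max} gives, for any fixed collection of $K$ cubes of level $i$,
\begin{equation}\label{eq:eS}
\bigl\|\max_Se_S\bigr\|_b\le C\epsilon_i\sqrt{1+\log K}.
\end{equation}
If $S'$ is a child of $S$, then the definition of $A_{S'}$ and~\eqref{eq:fit} give
\begin{equation}\label{eq:gap}
(v-f(x))_+\le c_1\epsilon_i+e_S\qquad\text{for all }x\in A_{S'} .
\end{equation}
We now bound the excess of each round.

\emph{The first descent round.} Each query has excess at most $2B$. The total is at most $Cu(j-\ell+1)2^{2\nu\ell}\le CW\epsilon_j$, because $2\ell\le j$ and $j-\ell+1\le2^{d(j-\ell)}$.

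\emph{A descent round of level $i>\ell$.} Each of the $2^{d(i-\ell)}$ cubes receives at most $pm_i$ queries, all in its active set. Apply~\eqref{eq:gap} and~\eqref{eq:eS} to its parent. The excess of the round then has norm at most
\[
C2^{d(i-\ell)}m_i\epsilon_{i-1}\le C(r+1)2^{-dr}W\epsilon_j .
\]

\emph{An ascent round of level $i$.} The champion of a cube of level $i$ lies in the active set of one of its $2^{dr}$ subcubes of level $j$. These subcubes have at most $2^{dr}$ parents, all of level $j-1\ge\ell$. By~\eqref{eq:gap} and~\eqref{eq:eS}, one query of the champion has excess of norm at most $C\epsilon_j\sqrt{r+1}$. The excess of the round therefore has norm at most
\[
C2^{d(i-\ell)}m_i'\epsilon_j\sqrt{r+1}\le C(r+1)^62^{-dr}W\epsilon_j .
\]
Summing over $r\ge0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:resources}}

Again let $W=un_j/P$. By~\eqref{eq:counts}, a round of level $i=j-r$ has at most $C(r+1)^52^{-dr}W$ queries. Summing over the rounds gives the bound for one agent.

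For a team, \eqref{eq:dispatch} shows that a round of level $i\le i_0$ takes at most $C(r+1)^72^{-dr}W/M+1$ steps. Rounds of level $i>i_0$ exist only if $i_0<j$, and then $2^{d(i_0-\ell)}>2^{-d}M$. In such a round, each member handles at most a fraction $2^d/M$ of the cubes. The round thus takes at most $C(r+1)^52^{-dr}W/M$ steps. Summing over the $2(j-\ell+1)$ rounds gives the bound on time.

By~\eqref{eq:dispatch} and $2^{d(i_0-\ell)}\le M$, the dispatches exchange at most
\[
C\sum_{i=\ell}^{i_0}\Bigl(2^{d(i-\ell)}+\frac M{(j-i+1)^2}\Bigr)\le CM
\]
numbers. Handing over at most $M$ cubes and collecting their champions costs $\cO(p)$ numbers per cube. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

The Mat\'ern RKHS on $\R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Every element of the RKHS on $\cX$ extends to $\R^d$ with the same norm (see~\cite[Chapter~10]{Wen}). So $f$ has an extension whose Fourier transform $\Phi$ satisfies
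\[
\int|\Phi(\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\le C .
\]
Split the extension as $f_{\rm lo}+f_{\rm hi}$, according to whether $|\omega|\le2^i$ or not. Let $s=\lfloor\nu\rfloor+1>\nu$. By Cauchy--Schwarz,
\begin{align*}
\|f_{\rm hi}\|_\infty&\le C\Bigl(\int_{|\omega|>2^i}|\omega|^{-2\nu-d}d\omega\Bigr)^{1/2}\le C2^{-\nu i},\\
\|\partial^sf_{\rm lo}\|_\infty&\le C\Bigl(\int_{|\omega|\le2^i}|\omega|^{2s-2\nu-d}d\omega\Bigr)^{1/2}\le C2^{(s-\nu)i},
\end{align*}
where $\partial^s$ is any partial derivative of order $s$. Let $\pi$ be the Taylor polynomial of $f_{\rm lo}$ of degree $s-1$ at the center of $S$. Then $|f-\pi|\le C2^{-\nu i}$ on $S\cap\cX$.

For the last claim, let $\vartheta=\min\{\nu,1\}/2$. Cauchy--Schwarz gives $\int|\omega|^\vartheta|\Phi|\le C$, and hence $|f(x)-f(x')|\le C|x-x'|^\vartheta$. A $cn^{-1/\vartheta}$-net of $\cX$ of polynomial size can thus serve as $\cU$. \qed

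\subsection{Proof of Theorem~\ref{thm:lower}}

We first consider a single, possibly randomized, learner with $t\ge1$ queries. Divide $[0,1]^d$ into $K=G^d$ disjoint cubes of side $1/G$, where $G=8\lceil t^{1/(2\nu+d)}\rceil$. Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and maximum $1$. Let $f_s$ be the translate of $\Delta\psi(G\,\cdot)$ that is supported in cube $s$. A change of variables in the Sobolev norm gives $\|f_s\|_{\cH_k}\le C\Delta G^\nu$. Take $\Delta=c'G^{-\nu}$, with a constant $c'\le R/4$ small enough that $\|f_s\|_{\cH_k}\le B$.

Let $Y_s$ be the number of queries in cube $s$. Write $\Pr_s$ for the law under $f_s$ and $\Pr_0$ for the law under the zero function. The chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_s)\le\Delta^2\E_0[Y_s]/(2R^2)$. At most one $Y_s$ exceeds $t/2$. By Pinsker's and Jensen's inequalities, and since $t\le G^{2\nu+d}$,
\begin{equation}\label{eq:needle}
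\frac1K\sum_s{\Pr}_s(Y_s>t/2)\le\frac1K+\frac\Delta{2R}\sqrt{\frac tK}\le\frac14 .
\end{equation}
When $Y_s\le t/2$, the regret under $f_s$ is at least $t\Delta/2\ge ct^\zeta$.

A single learner with $t=NT$ queries can simulate any distributed policy, which gives the bound $c(NT)^\zeta$. Applying~\eqref{eq:needle} with $t=1$ to the first query of each agent, and summing over the agents, gives the bound $cN$. The larger of these two bounds is at least half their sum, which proves the first claim.

For the second claim take $t=T$. For each agent $a$, consider the learner that acts as $a$ would if it never received a message. Run it with the same coins and noise as $a$. This learner satisfies~\eqref{eq:needle}. Its queries coincide with those of $a$ outside the event $E_a$ that $a$ receives a message. So the number $Y_s^{(a)}$ of queries of agent $a$ in cube $s$ satisfies
\[
\frac1K\sum_s{\Pr}_s\bigl(Y_s^{(a)}\le T/2\bigr)\ge\frac34-\frac1K\sum_s{\Pr}_s(E_a).
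\]
For every $s$ we have $\sum_a\Pr_s(E_a)\le N\E_s[\Comm]\le N/2$. Summing over $a$, the expected regret averaged over $s$ is at least $(N/4)(T\Delta/2)\ge cNT^\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

If $\tau<2$, then $n<2(N+g)$, so $n\le4N$ or $n\le4g$. Hence $\Reg\le2Bn\le8BN+4B\sqrt{ng}$, and nothing is sent.

Suppose that $\tau\ge2$, and work on the event of Lemma~\ref{lem:design}. By induction on $j$, a maximizer of $f$ over $\cU$ lies in every $A_j$. It follows that every $x\in A_{j+1}$ satisfies $f^\circ-f(x)\le4\eta_j$.

Epoch $j$ has $N\lceil gm_j/N\rceil\le2gm_j$ queries, all in $A_j$. We measure their regret against $f^\circ$, which changes the total by at most $B$. The first epoch contributes at most $4B(N+g)$, and $g\le\sqrt{ng}$. For $j\ge2$ we have $m_j\le m_1\tau/s_j$ and $m_{j-1}\ge m_1\tau/(2s_j^{3/2})$. Since $m_1\tau=n/g$, epoch $j$ contributes at most
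\[
8gm_j\eta_{j-1}\le16\beta\sqrt{ng}\;s_j^{-1/4}.
\]
The sum of the $s_j^{-1/4}$ is bounded by an absolute constant, because $s_J\ge1$ and $s_{J-1-i}>2^{(3/2)^i}$ for $0\le i\le J-2$. Finally, $m_J\ge n/(4g)$, so the time after epoch $J$ contributes at most $4n\eta_J\le12\beta\sqrt{ng}$. Thus
\[
\Reg=\cO\bigl((B+\beta)\sqrt{ng}+BN\bigr).
\]
We have $J=\cO(\log\log(16T))$, since $\tau\le T$. Assumption~\ref{as:grid} then gives $\beta=\cO(\sqrt{\log(2n/\delta)})$, and the regret bound follows.

By~\eqref{eq:dispatch}, each epoch exchanges $\cO(g+N)$ numbers, including the announcement of $z_1$ to all agents. Hence $\Comm=\cO((1+g/N)J)$. If only broadcasts are allowed, the server broadcasts $z_1,\dots,z_g$ and each agent computes its own chunk. The server then transmits $gJ+1$ numbers, and the uplink is unchanged. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Fix an epoch $j$, write $m=m_j$, and condition on the earlier epochs. This fixes $A_j$ and $Z=(z_1,\dots,z_g)$. Let $\sigma_s^2$ be the variance given the first $s$ points. Taking successive Schur complements gives
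\[
\sum_{s=1}^g\log\Bigl(1+\frac m\lambda\sigma_{s-1}^2(z_s)\Bigr)=\log\det\Bigl(I+\frac m\lambda K_Z\Bigr)\le2\gamma_{gm}\le2\gamma_n<g .
\]
The first inequality holds because $mK_Z$ has the same nonzero eigenvalues as the Gram matrix of the list in which each $z_s$ is repeated $m$ times.

For $x\in A_j$, monotonicity of the variance and the greedy choice give $\sigma_g^2(x)\le\sigma_{s-1}^2(x)\le\sigma_{s-1}^2(z_s)$ for every $s$. Therefore $\log(1+m\sigma_g^2(x)/\lambda)\le1$, and so $\sigma_g^2(x)\le2\lambda/m$. By~\eqref{eq:var},
\[
\Bigl|f(x)-\sum_s\alpha_s(x)f(z_s)\Bigr|\le B\sqrt{2\lambda/m},\qquad \|\alpha(x)\|_2^2\le2 .
\]
Rounding changes $\mu_j(x)$ by at most $\|\alpha(x)\|_1/n\le\sqrt{2g}/n\le\sqrt{2/m}$. The noise in $\mu_j(x)$ is $R\sqrt{2/m}$-sub-Gaussian. Adding the three errors shows that $|\mu_j(x)-f(x)|\le\eta_j$ except with probability at most $\delta/(J|\cU|)$. A union bound over $x$ and $j$ completes the proof. \qed

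\end{document}
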